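# A short convergence proof and a necessary correction for an inertial Tseng method for split inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogunleye, Mewomo, Alakoya and Iyiola stated that their inertial Mann-type Tseng method converges strongly to the minimum-norm solution of a split monotone inclusion problem whenever the single-valued operators are monotone and uniformly continuous. We show by an explicit example that this statement is false. We then prove two correct versions by one short argument. The original method converges if its step sizes stay away from zero, as they do for Lipschitz operators. After two safeguards are added, with no line search and no extra operator evaluation, the method converges under the original hypotheses.

**Keywords.** Counterexample; Minimum-norm solution; Split inverse problems; Tseng's method; Uniform continuity.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K10.

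## 1. Introduction

In a *split inverse problem* [1], one seeks a solution of one problem whose image under a bounded linear map solves another. Models of this kind occur in image reconstruction and in radiation therapy planning. The prototype is the split feasibility problem of Censor and Elfving [2]. Moudafi [3] passed from convex sets to monotone inclusions with co-coercive single-valued parts, and Izuchukwu, Reich and Shehu [4] weakened co-coercivity to Lipschitz continuity.

Following Reich and Tuyen [5], who allowed several linear maps, Uzor, Alakoya and Mewomo [6] formulated the *split monotone variational inclusion problem with multiple output sets*:

$$\text{find } x^*\in\Omega:=\{x\in H:\ 0\in(f_i+F_i)(T_ix),\ i=0,1,\dots,N\}.\tag{1.1}$$

Here $H=H_0,H_1,\dots,H_N$ are real Hilbert spaces, $T_i:H\to H_i$ is bounded and linear with $T_0=I$, and $f_i:H_i\to H_i$ and $F_i:H_i\to2^{H_i}$ are monotone.

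For (1.1), Ogunleye, Mewomo, Alakoya and Iyiola [7] proposed the method recalled below as Algorithm A. It combines Tseng's splitting [8], step sizes of the types used in [9] and [10], inertia, and Halpern-type anchoring [11] at the origin. Their main result [7, Theorem 4.1] asserts strong convergence to the point of least norm in $\Omega$ when the $F_i$ are maximal monotone and the $f_i$ are monotone and uniformly continuous.

**Remark 1.1.** That theorem cannot be proved at its stated strength, because it is false (Example 6.1). The error is in [7, Lemma 4.1], which claims a positive lower bound for the step sizes. Its proof uses $\|f_ix-f_iy\|\le L_i^*\|x-y\|+\varepsilon_i$ with $\varepsilon_i$ proportional to the current residual. The constant $L_i^*$ then depends on the iteration, but it is treated as fixed.

We prove instead that, under the hypotheses of [7], the asserted conclusion holds in two cases (Theorem 4.1):

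1. for the unchanged method, provided its step sizes are bounded away from zero, and in particular for Lipschitz $f_i$;
2. for a safeguarded method, Algorithm B, with no further hypothesis.

The first case is the one to which the argument of [7] applies. That argument passes through seven lemmas and the subsequence lemma of Saejung and Yotkaew [12]. Ours covers both cases with two short lemmas and one recursion. There are three simplifications.

- A single inner-product inequality replaces the successive distance estimates for the intermediate points.
- We write $x_{n+1}=(1-\alpha_n)v_n$ and use an exact identity. The minimum-norm property then enters only through weak lower semicontinuity of the norm.
- We keep the residual, divided by $\alpha_n$, inside the recursion. This removes the need for [12]. It also gives a rate for the residual along the relevant subsequence, which allows the step sizes to vanish.

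Several ingredients are known. The inner-product inequality is the relative-error reading of Tseng's step, in the spirit of Solodov and Svaiter [13]. We recall the device of dividing the residual by $\alpha_n$ from work of Yao and coauthors on split feasibility problems (see, e.g., [14]). The closest work on vanishing step sizes is that of Wang, Liu and Yang [15], who analyze the self-adaptive Tseng method for one uniformly continuous variational inequality, without anchoring. Our estimate for rejected steps is essentially the one in their Lemmas 4.2 and 4.3. Sun, Zhang and Zhao [16] treat continuous operators in $\mathbb R^n$ differently, by restarting an anchored method.

Section 2 collects three standard facts. Section 3 states the algorithms and Section 4 proves the convergence theorem. Section 5 lists special cases, Section 6 contains the counterexample, and Section 7 concludes.

## 2. Preliminaries

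We write $\rightharpoonup$ for weak convergence and $J^F_\mu=(I+\mu F)^{-1}$ for the resolvent of a maximal monotone operator $F$. For $\mu>0$ it is single-valued and everywhere defined.

**Lemma 2.1** ([17, Corollaries 20.28 and 25.5, Propositions 20.38 and 23.39]). *On a real Hilbert space, let $F$ be maximal monotone and let $f$ be monotone, continuous and everywhere defined. Then $f+F$ is maximal monotone. Consequently $(f+F)^{-1}(0)$ is closed and convex, and it contains $y$ whenever $y_n\rightharpoonup y$, $g_n\to0$ and $g_n\in(f+F)y_n$.*

**Lemma 2.2** ([18]). *If $f:H\to H$ is uniformly continuous, there is $L>0$ such that $\|fx-fy\|\le L\|x-y\|+1$ for all $x,y$.*

*Proof.* Choose $L$ so that $\|x-y\|\le1/L$ implies $\|fx-fy\|\le1$. Cut an arbitrary segment $[x,y]$ into $\lceil L\|x-y\|\rceil$ equal pieces. ∎

**Lemma 2.3** ([19]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$ for large $n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

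*Proof.* For each $\epsilon>0$ we eventually have $s_{n+1}-\epsilon\le(1-\alpha_n)(s_n-\epsilon)$. Since $\prod(1-\alpha_n)=0$, this gives $\limsup s_n\le\epsilon$. ∎

## 3. Proposed Method

The following hypotheses are those of [7]. Throughout, $i$ ranges over $0,\dots,N$.

**Assumption 3.1.** The set $\Omega$ is nonempty, each $T_i$ is bounded and linear, each $F_i$ is maximal monotone, and each $f_i$ is monotone and uniformly continuous.

**Assumption 3.2.**

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le\varepsilon_n=o(\alpha_n)$, $\theta>0$, and $0<a\le\beta_n\le b<1-\alpha_n$.

(b) $0<c_i<c_i'<1$, $0<\varphi_i<\varphi_i'<1$, $c_{n,i}\to0$, $\varphi_{n,i}\to0$, and $\lambda_{1,i}>0$.

(c) $\rho_{n,i}\ge0$, $\sum_n\rho_{n,i}<\infty$, $0<a_i\le\delta_{n,i}\le b_i<1$, and $\sum_i\delta_{n,i}=1$.

As is tacit in [7], we take $c_i+c_{n,i}>0$, so that the step sizes are positive. By Lemma 2.1, $\Omega$ is closed and convex, so it has a unique point of least norm.

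**Algorithm A** ([7, Algorithm 2]). Given $x_0,x_1\in H$, perform the following steps for $n\ge1$.

1. Choose $\theta_n\in[0,\hat\theta_n]$, where $\hat\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, with $\hat\theta_n=\theta$ if $x_n=x_{n-1}$. Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

2. With $\mu_{n,i}=\lambda_{n,i}$, compute
$$y_{n,i}=J^{F_i}_{\mu_{n,i}}(T_iw_n-\mu_{n,i}f_iT_iw_n),$$
$$r_{n,i}=T_iw_n-y_{n,i},\qquad e_{n,i}=f_iT_iw_n-f_iy_{n,i},\qquad d_{n,i}=r_{n,i}-\mu_{n,i}e_{n,i}.$$

3. Reading the quotient as $+\infty$ when $e_{n,i}=0$, put
$$\lambda_{n+1,i}=\min\Big\{(c_i+c_{n,i})\frac{\|r_{n,i}\|}{\|e_{n,i}\|},\ \lambda_{n,i}+\rho_{n,i}\Big\}.$$

4. Put $q_{n,i}=\eta_{n,i}T_i^*d_{n,i}$, where
$$\eta_{n,i}=(\varphi_i+\varphi_{n,i})\frac{\|d_{n,i}\|^2}{\|T_i^*d_{n,i}\|^2}\quad\text{if }T_i^*d_{n,i}\ne0,\qquad\eta_{n,i}=0\quad\text{otherwise}.$$

5. Put $z_n=w_n-\sum_i\delta_{n,i}q_{n,i}$ and $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n$.

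Only the notation differs from [7], where $T_iw_n-d_{n,i}$ is called $u_{n,i}$. Call the pair $(n,i)$ *accepted* if

$$\mu_{n,i}\|e_{n,i}\|\le c_i'\|r_{n,i}\|,\tag{3.1}$$

and *rejected* otherwise.

**Algorithm B.** Run Algorithm A with two safeguards.

- In Step 2, use $\mu_{n,i}=\max\{\lambda_{n,i},\alpha_n^{1/3}\}$.
- In Step 4, set $\eta_{n,i}=0$ if $(n,i)$ is rejected.

**Remark 3.1.** A rejected step is not recomputed, and both norms in (3.1) already occur in Step 3. The two algorithms therefore use the same number of evaluations of $f_i$ and of the resolvents per iteration. In both,

$$\|w_n-x_n\|\le\varepsilon_n,\qquad d_{n,i}/\mu_{n,i}\in(f_i+F_i)y_{n,i}.\tag{3.2}$$

The inclusion follows by adding $f_iy_{n,i}$ to $r_{n,i}/\mu_{n,i}-f_iT_iw_n\in F_iy_{n,i}$.

## 4. Convergence Results

Assumptions 3.1 and 3.2 are in force, and both lemmas apply to either algorithm.

**Lemma 4.1.** *For each $i$, the sequence $\{\lambda_{n,i}\}$ converges. If its limit is positive, then for all large $n$ we have $\mu_{n,i}=\lambda_{n,i}\ge\alpha_n^{1/3}$ and $(n,i)$ is accepted. The limit is positive if $f_i$ is Lipschitz.*

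*Proof.* The sequence $\lambda_{n,i}+\sum_{k\ge n}\rho_{k,i}$ is positive and nonincreasing, so $\lambda_{n,i}$ converges. If the limit is positive, then eventually $\lambda_{n,i}\ge\alpha_n^{1/3}$. Step 3 gives

$$\lambda_{n,i}\|e_{n,i}\|\le\frac{\lambda_{n,i}}{\lambda_{n+1,i}}(c_i+c_{n,i})\|r_{n,i}\|,$$

and the coefficient on the right tends to $c_i<c_i'$. Finally, if $f_i$ is $L$-Lipschitz, Step 3 gives $\lambda_{n,i}\ge\min\{\lambda_{1,i},\inf_k(c_i+c_{k,i})/L\}>0$. ∎

**Lemma 4.2.** *Let $\varphi=\max_i\varphi_i'<1$ and $p\in\Omega$. For all large $n$, every accepted pair $(n,i)$ satisfies*

$$\|q_{n,i}\|^2\le2\varphi\langle q_{n,i},w_n-p\rangle,\tag{4.1}$$

$$\varphi_i\|d_{n,i}\|\le2\|T_i\|\,\|q_{n,i}\|.\tag{4.2}$$

*Proof.* Take $n$ so large that $\psi:=\varphi_i+\varphi_{n,i}\in[\varphi_i/2,\varphi]$, and drop the indices. By (3.2) and monotonicity, $\langle d,y-Tp\rangle\ge0$. Hence, by (3.1),

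$$2\langle T^*d,w-p\rangle\ge2\langle d,r\rangle=\|d\|^2+\|r\|^2-\mu^2\|e\|^2\ge\|d\|^2.$$

If $T^*d=0$, then $d=0$ and $q=0$, and both claims hold. Otherwise

$$\|q\|^2=\psi\eta\|d\|^2\le2\psi\langle q,w-p\rangle,\qquad\|q\|=\frac{\psi\|d\|^2}{\|T^*d\|}\ge\frac{\psi\|d\|}{\|T\|}.\qquad∎$$

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, $\{x_n\}$ converges strongly to the point $p$ of least norm in $\Omega$ in each of the following cases.*

(i) *It is generated by Algorithm A and $\inf_n\lambda_{n,i}>0$ for every $i$. This condition holds whenever all the $f_i$ are Lipschitz.*

(ii) *It is generated by Algorithm B.*

*Proof.* We consider only large $n$. In case (i), Lemma 4.1 shows that no pair is rejected. In case (ii), $q_{n,i}=0$ for rejected pairs. So in both cases (4.1) holds for every $i$. Also $\mu_{n,i}\ge\alpha_n^{1/3}$, by Lemma 4.1 in case (i) and by definition in case (ii).

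*The recursion.* Put

$$\tau_n=\frac{\beta_n}{1-\alpha_n}\in[a,1],\qquad v_n=w_n-\tau_n\sum_i\delta_{n,i}q_{n,i},\qquad Q_n=\sum_i\delta_{n,i}\|q_{n,i}\|^2.$$

Then $x_{n+1}=(1-\alpha_n)v_n$, and $\|v_n-w_n\|^2\le\tau_n^2Q_n$ by convexity. With $\kappa=a(1/\varphi-1)>0$, inequality (4.1) gives

$$\|v_n-p\|^2\le\|w_n-p\|^2-\frac{\tau_n}{\varphi}Q_n+\tau_n^2Q_n\le\|w_n-p\|^2-\kappa Q_n.\tag{4.3}$$

Since $\|w_n-x_n\|\le\varepsilon_n\le\alpha_n$, it follows that

$$\|x_{n+1}-p\|\le(1-\alpha_n)(\|x_n-p\|+\alpha_n)+\alpha_n\|p\|\le\max\{\|x_n-p\|,\,1+\|p\|\}.$$

Thus $\{x_n\}$ and $\{v_n\}$ are bounded, and $\|w_n-p\|^2\le\|x_n-p\|^2+o(\alpha_n)$. Insert this and (4.3) into the identity

$$\|(1-\alpha_n)v_n-p\|^2=(1-\alpha_n)\|v_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2.$$

With $M_n:=\|v_n\|^2+\kappa Q_n/\alpha_n$, we obtain

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big[\|p\|^2-(1-\alpha_n)M_n+o(1)\big].\tag{4.4}$$

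By Lemma 2.3, it suffices to prove that $\liminf M_n\ge\|p\|^2$.

*The lower limit.* We may assume that $\liminf M_n$ is finite. Pass to a subsequence along which $M_n$ tends to this value, $v_n\rightharpoonup\bar x$, and, for each $i$, the pairs $(n,i)$ are all accepted or all rejected. Along it $Q_n=O(\alpha_n)$. Hence $w_n\rightharpoonup\bar x$ and, since $\delta_{n,i}\ge a_i$, also $\|q_{n,i}\|=O(\alpha_n^{1/2})$. We claim that, for each $i$,

$$r_{n,i}\to0\qquad\text{and}\qquad d_{n,i}/\mu_{n,i}\to0.\tag{4.5}$$

If the pairs are accepted, (4.2) gives $\|d_{n,i}\|=O(\alpha_n^{1/2})$. Therefore $\|d_{n,i}\|/\mu_{n,i}=O(\alpha_n^{1/6})$, and (3.1) gives $(1-c_i')\|r_{n,i}\|\le\|d_{n,i}\|\to0$.

If the pairs are rejected, which happens only in case (ii), Lemma 4.1 forces $\lambda_{n,i}\to0$, so $\mu_{n,i}\to0$. By Lemma 2.2,

$$c_i'\|r_{n,i}\|<\mu_{n,i}\|e_{n,i}\|\le\mu_{n,i}(L\|r_{n,i}\|+1),$$

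so $r_{n,i}\to0$. Uniform continuity gives $e_{n,i}\to0$, and then $\|d_{n,i}\|/\mu_{n,i}\le(1/c_i'+1)\|e_{n,i}\|\to0$. This proves (4.5).

Now $y_{n,i}=T_iw_n-r_{n,i}\rightharpoonup T_i\bar x$. By (3.2), (4.5) and Lemma 2.1, we get $\bar x\in\Omega$. Hence, along the subsequence,

$$\|p\|^2\le\|\bar x\|^2\le\liminf\|v_n\|^2\le\lim M_n.\qquad∎$$

## 5. Applications

Theorem 4.1 covers the three problems of [7, Section 5]. In each, we assume that a solution exists and that Assumption 3.2 holds. Algorithm B then converges strongly to the solution of least norm, and so does Algorithm A if the $f_i$ are Lipschitz.

**5.1. Split variational inequalities.** Let $F_i=N_{C_i}$ be the normal cone of a nonempty closed convex set $C_i$, and let $f_i$ be monotone and uniformly continuous. The resolvent in Step 2 is the projection onto $C_i$.

**5.2. Split convex minimization.** Let $f_i=\nabla g_i$ and $F_i=\partial h_i$, where $g_i$ is convex with uniformly continuous gradient and $h_i$ is proper, convex and lower semicontinuous. Then $x\in\Omega$ exactly when each $T_ix$ minimizes $g_i+h_i$.

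**5.3. Chains of inclusions.** Given bounded linear maps $S_i:H_{i-1}\to H_i$, take $T_i=S_i\cdots S_1$, with $f_i$ and $F_i$ as in Assumption 3.1.

## 6. Illustrations: Divergence of the Original Method

Let $N=1$, $H=\mathbb R$, $H_1=\mathbb R^2$ and $f_0=F_0=0$. Define

$$T_1x=(x,0),\qquad f_1(\xi,\zeta)=(0,\sqrt[3]{\zeta}),\qquad F_1=N_C,\qquad C=\{(\xi,\zeta):\zeta\ge|\xi|-1\}.\tag{6.1}$$

The map $f_1$ is monotone and Hölder continuous, and it vanishes on the range of $T_1$. Thus Assumption 3.1 holds, $\Omega=[-1,1]$, and the solution of least norm is $0$.

We compute one step of Algorithm A from $w_n=\sigma(1+2t^3)$, where $\sigma=\pm1$ and $t>0$. Write $\lambda=\lambda_{n,1}$. Clearly $q_{n,0}=0$. Since $y_{n,1}$ is the projection of $(w_n,0)$ onto $C$,

$$y_{n,1}=(\sigma(1+t^3),\,t^3),\qquad r_{n,1}=(\sigma t^3,\,-t^3),\qquad e_{n,1}=(0,\,-t),\qquad d_{n,1}=(\sigma t^3,\,\lambda t-t^3).$$

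Put $\gamma_n=\beta_n\delta_{n,1}(\varphi_1+\varphi_{n,1})$ and $\Gamma(t,\lambda)=t^3+(\lambda-t^2)^2/t$. Steps 3 to 5 become

$$\lambda_{n+1,1}=\min\{\sqrt2\,(c_1+c_{n,1})\,t^2,\ \lambda+\rho_{n,1}\},\tag{6.2}$$

$$x_{n+1}=\sigma\big[(1-\alpha_n)(1+2t^3)-\gamma_n\Gamma(t,\lambda)\big].\tag{6.3}$$

**Example 6.1.** For $i=0,1$, choose

$$\alpha_n=\tfrac1{2n+3},\qquad\varepsilon_n=\alpha_n^2,\qquad\theta=1,\qquad\theta_n=0,\qquad\rho_{n,i}=n^{-2},\qquad\lambda_{1,i}=1,$$

$$c_i=\tfrac1{\sqrt2},\qquad\varphi_i=\delta_{n,i}=\tfrac12,\qquad c_i'=\varphi_i'=\tfrac34,\qquad c_{n,i}=\varphi_{n,i}=0.$$

Let $t_1=1/16$ and $t_{n+1}=t_n^4/16$, and set

$$\Gamma_n=\Gamma(t_n,4\sqrt{t_n})=16-8t_n^{3/2}+2t_n^3,\qquad\beta_n=\frac{4\big[(1-\alpha_n)(1+2t_n^3)+1+2t_{n+1}^3\big]}{\Gamma_n}.$$

Since $0<t_n\le1/16$, we have $\Gamma_n\in[15,16]$, and the bracket lies in $[1,2.01]$. Hence $\beta_n\in[1/4,3/5]$, while $1-\alpha_n\ge4/5$. So Assumption 3.2 holds.

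Start from $x_0=x_1=1+2t_1^3$. We claim that, for all $n\ge1$,

$$x_n=(-1)^{n-1}(1+2t_n^3),\qquad\lambda_{n,1}=4\sqrt{t_n}.$$

This is true for $n=1$. If it is true for $n$, then (6.2) gives $\lambda_{n+1,1}=t_n^2=4\sqrt{t_{n+1}}$. Since $\gamma_n=\beta_n/4$, formula (6.3) gives $x_{n+1}=(-1)^n(1+2t_{n+1}^3)$.

Therefore $\lambda_{n,1}\to0$, and $\{x_n\}$ has the two cluster points $\pm1$. This refutes Lemma 4.1 and Theorem 4.1 of [7]. As (6.1) is a split variational inequality, it also refutes [7, Theorem 5.1].

The sequence $\{\beta_n\}$ was tailored to give a closed form. The failure does not depend on that choice.

**Proposition 6.1.** *Consider problem (6.1) with any control sequences satisfying Assumption 3.2, $0<\varphi_1+\varphi_{n,1}\le1$ and $\varepsilon_n\le1$. Take either $\theta_n=0$ for all $n$ or $\theta_n=\hat\theta_n$ for all $n$. Then Algorithm A diverges from some starting point $x_0=x_1$.*

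*Proof.* Put $\sigma_n=(-1)^{n-1}$, $\Lambda=\lambda_{1,1}+\sum_n\rho_{n,1}$ and $R=1+2\Lambda^{3/2}$. We construct compact intervals $I_1=[1,R]\supset I_2\supset\cdots$ of starting points such that, on $I_n$, we have $\sigma_kw_k>1$ for $k<n$, and $\sigma_nw_n$ has range $[1,R]$.

Suppose $I_n$ is given. By (6.2) and (6.3), the quantities $x_n$, $w_n$ and $\lambda_{n,1}\in(0,\Lambda]$ are continuous on $I_n$. Choose $s'\in I_n$ at which $\sigma_nw_n=R$, and a nearest point $s\in I_n$ at which $\sigma_nw_n=1$. On the segment $J$ from $s$ (excluded) to $s'$ (included), we have $\sigma_nw_n>1$. So (6.3) applies there, and $\sigma_{n+1}w_{n+1}$ is continuous on $J$.

As the starting point tends to $s$, we have $t\to0$ while $\lambda_{n,1}$ has a positive limit. Thus $\Gamma\to\infty$ and $\sigma_{n+1}w_{n+1}\to+\infty$.

At $s'$ we have $t^2=\Lambda\ge\lambda_{n,1}$, so $\Gamma\le2t^3$. Since $\gamma_n<1-\alpha_n$, (6.3) gives $\sigma_nx_{n+1}>0$, and hence $\sigma_{n+1}w_{n+1}<\varepsilon_{n+1}\le1$.

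By the intermediate value theorem, $\sigma_{n+1}w_{n+1}$ maps some compact interval $I_{n+1}\subset J$ onto $[1,R]$. This completes the construction. A starting point in $\bigcap_nI_n$ gives $\sigma_nw_n>1$ for all $n$. Since $x_n-w_n\to0$, the sequence $\{x_n\}$ diverges. ∎

## 7. Concluding Remark

Uniform continuity alone does not make the method of [7] converge, even in finite dimensions. The single recursion (4.4) proves strong convergence of that method when its step sizes are bounded away from zero, and in particular for Lipschitz operators. With a vanishing floor on the step sizes and the omission of rejected steps, the same recursion proves it under all the original hypotheses, still without a line search.
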